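# When Graph Convolutional Networks Transfer: A Necessary and Sufficient Condition without Limit Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Transferability theorems for graph convolutional networks assume that two graphs are close and conclude that networks behave alike on them. This work proves the converse and determines the worst-case error exactly. The graphs may have any size and density, may be directed, and need not be related to any limit object.

For every class of activations and every depth $N$, the largest graph-level error of a non-expansive network equals the value of a convex program over quadratic forms on the union of the two graphs. For general Lipschitz activations this is a semidefinite program over graph Laplacians.

If the error is small, a single linear map matches the signals and intertwines the resolvents up to $O(1/N)$ in operator norm. This rate is optimal. For general Lipschitz activations the map can be made doubly substochastic at the cost of a logarithm, and such a map in turn guarantees transferability for every Lipschitz non-linearity. As applications, quasi-unitary equivalence is shown to be necessary for the transfer of smooth signals, and transfer of all signals forces one graph to be a coarse-graining of the other.

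## 1 Introduction

A graph convolutional network (GCN) is **transferable** between two graphs if the same weights produce nearly the same features on both. Most guarantees require that both graphs approximate one underlying object. This may be a topological space (Levie et al., 2021), a graphon (Ruiz et al., 2020; Maskey et al., 2021), a random graph model (Keriven et al., 2020) or a graphop (Le & Jegelka, 2023).

Koke (2023), building on Post (2012), dispensed with that object. Networks transfer as soon as an identification operator $J$ commutes with the non-linearities and almost intertwines the resolvents of the two graph shift operators. Later work developed this approach for coarse-graining (Koke, 2026; Koke et al., 2026).

These guarantees leave two basic questions open. First, they are only sufficient. If no suitable $J$ exists, nothing follows, and networks might transfer for some other reason. Second, commutation with the non-linearities is a separate hypothesis, and it already fails for linear interpolation.

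We answer both questions. Let $\Gamma_N$ be the largest graph-level error of a non-expansive network of depth $N$. Let $d$ be the smallest sum of signal mismatch and resolvent mismatch over doubly substochastic $J$. We prove
$$\frac{\Gamma_N^2}{4N}\;\le\; d\;\le\;2\Gamma_N+\frac{2+2\log(N+1)}{N+1},$$
with no dependence on the graphs. Thus **all stable networks transfer if and only if the resolvents are close under a substochastic identification**. Behind this lies an exact formula for $\Gamma_N$ that holds for any filters and any activations.

The closest earlier converses concern fractional isomorphism. Tinhofer (1986) characterised when two graphs are exactly indistinguishable by colour refinement. Böker (2021) and Böker et al. (2023) proved approximate versions for dense graphs without node features. Their converses rest on compactness of the graphon space, so they give no rates and do not cover sparse graphs or Laplacians of unbounded norm. Recursive transport distances (Chen et al., 2022; Chuang & Jegelka, 2022) bound the outputs of message passing networks, but do not produce an intertwining operator.

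Our proofs use ideas from other areas. Semidefinite upper bounds for neural networks are well established (Fazlyab et al., 2019). Kharitenko & Scherer (2022) showed that a related multiplier test in control theory becomes exact for vector-valued non-linearities. The duality between Lipschitz extension and Markov chains goes back to Ball (1992). The substochastic $J$ is obtained from the Wiener–Hopf factorisation of Markov chains (Barlow et al., 1980).

Section 2 fixes the setting. Section 3 proves sufficiency, Section 4 gives the exact formula, and Section 5 proves necessity and applies it. All proofs are in the appendices.

## 2 GCNs on Pairs of Graphs via Quadratic Forms

**Node-Signals:** Let $G,\widetilde G$ be finite node sets with positive weights $\mu$, and put $X=G\sqcup\widetilde G$. Inner products and adjoints refer to the weighted complex space $\ell^2(X)=\ell^2(G)\oplus\ell^2(\widetilde G)$. A signal is a tuple $H=(h_1,\dots,h_k)$ of channels $h_i\in\ell^2(X)$, with $\|H\|^2=\sum_i\|h_i\|^2$. It is thus a pair $(h,\widetilde h)$ of signals on the two graphs. Concatenation of channels is written $H\oplus H'$.

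An **input class** $\mathscr F$ is a non-empty set of signals of norm at most one that is closed under mixtures $\sqrt t\,F\oplus\sqrt{1-t}\,F'$, $0\le t\le1$. A single input is a special case, since its mixtures are isometric copies of it.

**Forms:** A form is a real self-adjoint operator $\Delta$ on $\ell^2(X)$. We write $\Delta[H]=\sum_i\langle h_i,\Delta h_i\rangle$. An important example is $S=I\oplus(-I)$.

We call $\Delta$ a **Laplacian** if its off-diagonal entries are non-positive and $\Delta1\ge0$. Equivalently,
$$\Delta[H]=\sum_{x,y}w_{xy}|H(x)-H(y)|^2+\sum_xv_x|H(x)|^2\qquad\text{with }w,v\ge0.$$
Its edges may join $G$ to $\widetilde G$. For every $1$-Lipschitz map $\rho$ with $\rho(0)=0$, applied node-wise, a Laplacian satisfies
$$\Delta[\rho(H)]\le\Delta[H].\tag{1}$$

**Characteristic Operators:** Let $T,\widetilde T$ be arbitrary operators on $\ell^2(G),\ell^2(\widetilde G)$. Denote their resolvents at $\omega$ by $R=(\omega-T)^{-1}$ and $\widetilde R=(\omega-\widetilde T)^{-1}$, and put $\mathbf R=R\oplus\widetilde R$. In the **self-adjoint case** we take $\omega=i$, so that $\|\mathbf R\|\le1$. In the **general case** we multiply $\mathbf R$ by a constant to achieve this bound. No bound on $\|T\|$ or $\|\widetilde T\|$ is used.

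**Filters:** A dictionary $\mathscr D$ is a set of block-diagonal contractions on $\ell^2(G)\oplus\ell^2(\widetilde G)$ that contains $I$. A filter bank applies one element of $\mathscr D$ to each channel.

Our default is the **Cayley dictionary** (cf. Levie et al., 2019). In the self-adjoint case it is $\{I,U,U^*\}$ with the unitary $U=I-2i\mathbf R$. In the general case it is $\{I,U_1,U_1^*,U_2,U_2^*\}$, where
$$U_j=(Z_j+i)(Z_j-i)^{-1},\qquad Z_1=\tfrac12(\mathbf R+\mathbf R^*),\qquad Z_2=\tfrac1{2i}(\mathbf R-\mathbf R^*).$$

**Non-Linearities:** An **activation class** $\mathscr N$ is a family of $1$-Lipschitz maps $\rho:\mathbb C^k\to\mathbb C^{k'}$, of all dimensions, with $\rho(0)=0$. It must contain all real-linear contractions. It must also be closed under composition with these, under direct sums, and under the rescalings $\rho\mapsto t\rho(\cdot/t)$, $t>0$. The main examples are the following.

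- The class $\mathrm{Lip}$ of all such maps. It models node-wise perceptrons.
- The class $\mathscr N(\varphi)$ of a scalar $1$-Lipschitz activation $\varphi$ with $\varphi(0)=0$, such as ReLU or $|\cdot|$. Its members are the maps $W'\circ\sigma\circ W$, where $W,W'$ are real weight matrices of norm at most one. The map $\sigma$ applies either the identity or a rescaling of $\varphi$ to each real coordinate.

**Graph Convolutional Networks:** A layer is a map $A\circ\rho$, with $\rho\in\mathscr N$ and $A$ a filter bank. A network of depth $N$ is
$$\Phi=\rho_N\circ A_N\circ\rho_{N-1}\circ\dots\circ A_1\circ\rho_0 .$$
Widths are unrestricted. Such a network is $1$-Lipschitz and runs on both graphs with the same weights. Filters of higher order are included:

**Lemma 2.1.** In the self-adjoint case, let $g$ be a matrix polynomial of degree $r$ with $\|g(z)\|\le1$ for $|z|=1$. Then $g(U)$ is a network of depth $r$.

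**Graph Level Error:** Following Koke (2023, Section 6), we aggregate each output channel by its $\ell^2$-norm. This gives feature vectors $\Psi,\widetilde\Psi$ for the two graphs. We set
$$\operatorname{err}(H)=\sum_i|\Psi_i^2-\widetilde\Psi_i^2|=\sum_i|S[h_i]|,\qquad \Gamma_N=\sup_{F\in\mathscr F}\ \sup_{\Phi\text{ of depth }N}\operatorname{err}(\Phi(F)).$$
For $\|H\|\le1$ one has $\|\Psi-\widetilde\Psi\|^2\le\operatorname{err}(H)\le\sqrt2\,\|\Psi-\widetilde\Psi\|$.

**Identification Operators:** An identification operator is a real contraction $J:\ell^2(G)\to\ell^2(\widetilde G)$. We put $\mathbf J=\begin{pmatrix}0&J^*\\J&0\end{pmatrix}$ and $Q_J=I-\mathbf J\succeq0$. Then
$$Q_J[(h,\widetilde h)]=\|Jh-\widetilde h\|^2+\langle h,(I-J^*J)h\rangle=\|J^*\widetilde h-h\|^2+\langle\widetilde h,(I-JJ^*)\widetilde h\rangle.\tag{2}$$
So $Q_J$ controls the node-level error. Since $\|\Psi-\widetilde\Psi\|^2\le Q_J[H]$, it also controls the graph-level error. We measure $J$ by three quantities:
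$$s(J)=\sup_{F\in\mathscr F}Q_J[F],\qquad \varepsilon(J)=\max\{\|JR-\widetilde RJ\|,\ \|JR^*-\widetilde R^*J\|\}=\|[\mathbf J,\mathbf R]\|,$$
$$\nu(J)=\sup\{-\langle v,Ju\rangle:\ u,v\ge0,\ \|u\|,\|v\|\le1\}.$$
The condition $\varepsilon(J)\le\epsilon$ is double $\omega$-$\epsilon$-closeness in the sense of Koke (2023, Definition 5.2). The number $\nu(J)$ measures failure of positivity.

We call $J$ **substochastic** if its entries are non-negative, $J1\le1$ and $J^*1\le1$. This holds precisely if $Q_J$ is a Laplacian.

## 3 Stability without Commuting Non-Linearities

Tracking the form $Q_J$ through a network, instead of the difference $Jh-\widetilde h$, makes the commutation hypothesis unnecessary.

**Theorem 3.1.** Let $\Phi$ be a network of depth $N$ over the Cayley dictionary, and let $F\in\mathscr F$.

(a) For any activation class and any substochastic $J$,
$$Q_J[\Phi(F)]\le s(J)+2N\varepsilon(J),\qquad \Gamma_N^2\le2s(J)+4N\varepsilon(J).$$

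(b) For $\mathscr N(|\cdot|)$ and $\mathscr N(\mathrm{ReLU})$, both bounds hold for every identification operator once $s(J)$ is replaced by $s(J)+2(N+1)\nu(J)$.

The same approach handles arbitrary filters and Lipschitz constants.

**Theorem 3.2.** Let $J$ be substochastic and let $\Phi=\rho_N\circ A_N\circ\dots\circ\rho_1\circ A_1$. Assume that each $\rho_n$ is a node-wise $L$-Lipschitz map with $\rho_n(0)=0$. Assume that each $A_n$ is a linear map between signal spaces with $\|A_n\|\le B$ and $\|\mathbf JA_n-A_n\mathbf J\|\le D\varepsilon$. Then
$$Q_J[\Phi(F)]^{1/2}\le(BL)^N\Big(Q_J[F]^{1/2}+\tfrac4\pi N\sqrt{D\varepsilon/B}\;\|F\|\Big).$$

For a filter $\sum_kb_k\otimes\mathbf R^k$ with matrix coefficients, one may take $\varepsilon=\varepsilon(J)$ and $D=\sum_kk\|b_k\|$. Both theorems are proved in Appendix B.

## 4 The Exact Transferability Error

The proof of Theorem 3.1 uses one form for all layers. If the form may change from layer to layer, the resulting bound turns out to be exact.

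**Definition 4.1.** A **certificate** of depth $N$ is a sequence of forms $\Delta_0,\dots,\Delta_N\succeq0$ such that
$$\Delta_n[\Lambda(H)]\le\Delta_{n-1}[H]\quad(1\le n\le N),\qquad \operatorname{err}(\rho(H))\le\Delta_N[H]$$
for all signals $H$, all layers $\Lambda$ and all $\rho\in\mathscr N$.

**Theorem 4.2.** For every dictionary, activation class and input class,
$$\Gamma_N=\inf_{\text{certificates}}\ \sup_{F\in\mathscr F}\Delta_0[F].$$
For $\mathscr N=\mathrm{Lip}$ the forms may be taken to be Laplacians, and
$$\Gamma_N=\inf\Big\{\sup_{F\in\mathscr F}\Delta_0[F]:\ \Delta_n\text{ Laplacians},\ \ A^*\Delta_nA\preceq\Delta_{n-1}\ \ (A\in\mathscr D,\ 1\le n\le N),\ \ \Delta_N\succeq\pm S\Big\}.\tag{3}$$

For a single input and a finite dictionary, (3) is a semidefinite program in $N+1$ matrices of size $|X|$. It replaces a non-convex search over networks of all widths. Each $\Delta_n$ can be read as a weighted graph gluing $G$ to $\widetilde G$, and the constraint $\Delta_N\succeq\pm S$ forces the gluing to be strong. Appendix C contains the proof.

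## 5 Necessity of Resolvent Closeness

### 5.1 General Theory

From now on $\mathscr D$ is the Cayley dictionary unless stated otherwise. Our first converse holds for every activation class. Its bounds involve only the graph-level error, yet they give node-level and operator-norm control.

**Theorem 5.1.** Let $0\le m<N$. There is an identification operator $J$ with the following properties.

(a) $Q_J[\Phi(F)]\le2\Gamma_N$ for all $F\in\mathscr F$ and all networks $\Phi$ of depth at most $m$.

(b) $\varepsilon(J)\le4/(N-m)$. In the self-adjoint case, $\varepsilon(J)\le1/(N-m)$.

(c) If $\mathscr N\supseteq\mathscr N(|\cdot|)$, then $\nu(J)\le1/(N-m)$. If $\mathscr N\supseteq\mathscr N(\mathrm{ReLU})$, then $\nu(J)\le3/\sqrt{N-m}$.

Suppose instead that $\mathscr D$ consists of $I$ and the first-order filters $(I\pm itZ_j)/\sqrt{1+t^2}$, with $t=(N-m)^{-1/2}$. Then (a) and (c) persist, and $\varepsilon(J)\le12t$.

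One $J$ serves all these networks at once. By (a) and (2), every pre-activation $h$ of such a network satisfies $\|J\rho(h)-\rho(Jh)\|\le2\sqrt{2\Gamma_N}$. So approximate commutation with the non-linearities, on the features that actually occur, is itself a consequence of transferability.

For $\mathscr N=\mathrm{Lip}$ we need a substochastic $J$ to match Theorem 3.1(a). The next lemma extracts one from a gluing graph.

**Lemma 5.2.** Every Laplacian $\Delta\succeq\pm S$ determines a substochastic $J$ with $Q_J\preceq2\Delta$ and the following property. If $U$ is a block-diagonal unitary, $q\ge1$, and $q^{-1}\Delta\preceq U^*\Delta U\preceq q\Delta$, then $\|[\mathbf J,U]\|\le\frac12\log q$.

**Theorem 5.3.** Let $\mathscr N=\mathrm{Lip}$, $0\le m\le N$ and $0<\tau<1$. There is a substochastic $J$ such that
$$Q_J[\Phi(F)]\le2\Gamma_N+2\tau,\qquad\varepsilon(J)\le\frac{2\log(1/\tau)}{N-m+1}$$
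for all $F\in\mathscr F$ and all networks $\Phi$ of depth at most $m$.

Let $d$ be the minimum of $s(J)+\varepsilon(J)$ over substochastic $J$. Let $d'$ be the minimum of $s(J)+\varepsilon(J)+\nu(J)$ over all identification operators. Taking $m=0$ and $\tau=1/(N+1)$, and combining with Theorem 3.1, gives the main result.

**Theorem 5.4.** For all graphs, characteristic operators and input classes, and all $N\ge1$:
$$\begin{aligned}
\mathscr N=\mathrm{Lip}:&\qquad \frac{\Gamma_N^2}{4N}\le d\le2\Gamma_N+\frac{2+2\log(N+1)}{N+1},\\
\mathscr N=\mathscr N(|\cdot|):&\qquad \frac{\Gamma_N^2}{8N}\le d'\le2\Gamma_N+\frac5N,\\
\mathscr N=\mathscr N(\mathrm{ReLU}):&\qquad \frac{\Gamma_N^2}{8N}\le d'\le2\Gamma_N+\frac7{\sqrt N}.
\end{aligned}$$

In particular, take $\mathscr N=\mathrm{Lip}$ and any sequence of pairs of graphs with input classes. Then $\Gamma_N\to0$ for every fixed $N$ if and only if $d\to0$. In that case Theorem 3.2 extends transferability to all networks it covers.

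The rate $1/N$ cannot be improved, even when no network of depth $N$ sees any difference.

**Theorem 5.5.** For each $N\ge1$ there are self-adjoint $T,\widetilde T$ on $2N+2$ nodes and an input with the following properties. One has $\Gamma_N=0$ for every activation class, and every identification operator satisfies
$$s(J)+(2N+2)\,\varepsilon(J)\ge1.$$

Thus the self-adjoint bound in Theorem 5.1(b), with $m=0$, is optimal up to a factor $2+2/N$. The proofs of this subsection are in Appendices D and E.

### 5.2 Exemplary Applications

We take $\mathscr N=\mathrm{Lip}$. Signals are now translated between the graphs by arbitrary linear contractions $J_0$ and $\widetilde J_0$, about which nothing else is assumed. Appendix F contains the proofs.

**Smooth Signals:** Koke (2023, Definition 5.1), following Post (2012), asks that identification operators be quasi-unitary. For the pair $(J,J^*)$ this means that $\|(I-J^*J)R\|$ and $\|(I-JJ^*)\widetilde R\|$ are small. This requirement is necessary.

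**Theorem 5.6.** Let $\mathscr F$ be generated by the signals $(Rf,J_0Rf)/\sqrt2$ and $(\widetilde J_0\widetilde Ru,\widetilde Ru)/\sqrt2$ with $\|f\|,\|u\|\le1$. For $0<\tau<1$ there is a substochastic $J$ with $\varepsilon(J)\le2\log(1/\tau)/(N+1)$ such that each of
$$\|(I-J^*J)R\|,\quad\|(I-JJ^*)\widetilde R\|,\quad\|(J-J_0)R\|,\quad\|(J^*-\widetilde J_0)\widetilde R\|$$
is at most $2\sqrt{\Gamma_N+\tau}$.

**Arbitrary Signals:** The principal example in Koke (2023) collapses a sub-graph to a single node. If every signal on $G$ is to transfer, then a coarse-graining is the only possible mechanism.

**Theorem 5.7.** Let $\mathscr F$ be generated by the signals $(f,J_0f)/\sqrt2$ with $\|f\|\le1$, and put $\gamma=\Gamma_1$. There are disjoint sets $C_x\subseteq\widetilde G$, $x\in G$, such that the map $J_cf=\sum_xf(x)1_{C_x}$ satisfies
$$\|J_c-J_0\|\le5\sqrt\gamma,\qquad\varepsilon(J_c)\le14\sqrt\gamma,\qquad|\mu(C_x)-\mu_x|\le12\gamma\,\mu_x\quad(x\in G).$$

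The map $J_c$ commutes exactly with every non-linearity that vanishes at zero. In this setting the commutation and closeness hypotheses of Koke (2023, Theorem 5.4) are therefore necessary, and networks of depth one already enforce them.

## 6 Discussion

Resolvent closeness was introduced as a sufficient condition for transferability. We showed that, together with positivity of the identification, it is also necessary. The constants are independent of the graphs, directed or not, and the worst-case error at each depth is the value of a convex program.

Some limits should be noted. We do not know whether the logarithm in Theorem 5.3 or the rate $N^{-1/2}$ for ReLU is needed. The converse theorems quantify over networks of all widths, so a particular trained network may transfer even when $d$ is large.

## References

- K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2, 1992.
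- M. Barlow, L. C. G. Rogers, D. Williams. Wiener–Hopf factorization for matrices. *Séminaire de Probabilités XIV*, 1980.
- R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.
- J. Böker. Graph similarity and homomorphism densities. arXiv:2104.14213, 2021.
- J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. arXiv:2306.03698, 2023.
- S. Chen, S. Lim, F. Mémoli, Z. Wan, Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. *ICML*, 2022.
- C.-Y. Chuang, S. Jegelka. Tree mover's distance: bridging graph metrics and stability of graph neural networks. *NeurIPS*, 2022.
- M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019.
- C.-H. Guo. Nonsymmetric algebraic Riccati equations and Wiener–Hopf factorization for M-matrices. *SIAM J. Matrix Anal. Appl.* 23, 2001.
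- N. Keriven, A. Bietti, S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. arXiv:2006.01868, 2020.
- A. Kharitenko, C. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992, 2022.
- C. Koke. Limitless stability for graph convolutional networks. arXiv:2301.11443, 2023.
- C. Koke. Di-graphs with tightly connected clusters: effective graph Laplacians and resolvent convergence. arXiv:2601.18057, 2026.
- C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein, D. Cremers. Graph neural networks are not continuous across graph resolutions. arXiv:2605.31315, 2026.
- T. Le, S. Jegelka. Limits, approximation and size transferability for GNNs on sparse graphs via graphops. arXiv:2306.04495, 2023.
- R. Levie, W. Huang, L. Bucci, M. Bronstein, G. Kutyniok. Transferability of spectral graph convolutional neural networks. *JMLR* 22, 2021.
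- R. Levie, F. Monti, X. Bresson, M. Bronstein. CayleyNets. *IEEE Trans. Signal Process.* 67, 2019.
- S. Maskey, R. Levie, G. Kutyniok. Transferability of graph neural networks: an extended graphon approach. arXiv:2109.10096, 2021.
- T. Oikhberg, P. Tradacete. Almost disjointness preservers. *Canad. J. Math.* 69, 2017.
- G. K. Pedersen. A commutator inequality. In *Operator Algebras, Mathematical Physics, and Low Dimensional Topology*, 1993.
- O. Post. *Spectral Analysis on Graph-like Spaces*. Springer, 2012.
- L. Ruiz, L. Chamon, A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. arXiv:2006.03548, 2020.
- G. Tinhofer. Graph isomorphism and theorems of Birkhoff type. *Computing* 36, 1986.
- P. P. Vaidyanathan. *Multirate Systems and Filter Banks*. Prentice Hall, 1993.

## A Some Facts from Linear Algebra and Proof of Lemma 2.1

**Commutators:** Let $\kappa(J)=\max_U\|[\mathbf J,U]\|$, where $U$ runs over the Cayley dictionary. Then
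$$\tfrac12\varepsilon(J)\le\kappa(J)\le2\varepsilon(J),\qquad\text{and }\kappa(J)=2\varepsilon(J)\text{ in the self-adjoint case}.\tag{4}$$
The last statement follows from $U=I-2i\mathbf R$. In the general case,
$$[\mathbf J,U_j]=-2i(Z_j-i)^{-1}[\mathbf J,Z_j](Z_j-i)^{-1}.$$
Since $\|(Z_j-i)^{-1}\|\le1$ and $\|Z_j-i\|^2\le2$, we get $\|[\mathbf J,Z_j]\|\le\|[\mathbf J,U_j]\|\le2\|[\mathbf J,Z_j]\|$. Finally, $\max_j\|[\mathbf J,Z_j]\|\le\varepsilon(J)\le\sum_j\|[\mathbf J,Z_j]\|$.

**The Terminal Constraint:** For every form,
$$\Delta\succeq\pm S\iff\Delta\succ0\ \text{ and }\ S\Delta^{-1}S\preceq\Delta.\tag{5}$$
Indeed, suppose $\Delta\succeq\pm S$. Then $\Delta\succeq0$. If $\Delta h=0$, the non-negative numbers $(\Delta\pm S)[h]$ sum to zero. Hence $(\Delta+S)h=0$, and so $h=0$. For $\Delta\succ0$, both sides of (5) say that $\|\Delta^{-1/2}S\Delta^{-1/2}\|\le1$.

**Geometric Means:** For $P,P'\succ0$, the geometric mean $P\#P'$ is the unique $M\succ0$ with $MP^{-1}M=P'$. It is monotone in both arguments, jointly homogeneous of degree one, and covariant under unitary conjugation. Also $P\#P=P$. See Bhatia (2007, Chapter 4).

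**Proof of Lemma 2.1.** This is the classical factorisation of lossless filter banks (Vaidyanathan, 1993). By the matrix Fejér–Riesz theorem there is a matrix polynomial $k$ of degree at most $r$ with $g^*g+k^*k=I$ on the unit circle. Hence $V=\binom gk=\sum_{j\le r}V_jz^j$ is isometric there.

If $r\ge1$, the top coefficient of $V^*V$ gives $V_0^*V_r=0$. Let $\Pi$ be the orthogonal projection onto the range of $V_r$. Then $V=(\Pi^\perp+z\Pi)V'$, where $V'=(\Pi^\perp+z^{-1}\Pi)V$ is an isometric polynomial of degree at most $r-1$. At $z=U$, the first factor is a filter bank up to a unitary change of channels. Induction and a final projection of channels finish the proof. ∎

## B Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** All hidden signals have norm at most one. For $U$ in the dictionary, (4) gives
$$Q_J[Uh]-Q_J[h]=\langle h,(\mathbf J-U^*\mathbf JU)h\rangle\le2\varepsilon(J)\|h\|^2.$$
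So each filter bank increases $Q_J$ by at most $2\varepsilon(J)$. In case (a), the activations do not increase $Q_J$, by (1).

In case (b), real contractions of the channels do not increase $Q_J$, because $Q_J$ is real and positive semi-definite. Let $H=(h,\widetilde h)$ be one real channel, with positive and negative parts $h_\pm,\widetilde h_\pm\ge0$. Then
$$Q_J[\,|H|\,]-Q_J[H]=-4\langle\widetilde h_+,Jh_-\rangle-4\langle\widetilde h_-,Jh_+\rangle\le2\nu(J)\|H\|^2.$$
The same bound holds for $\mathrm{ReLU}(H)=\frac12(H+|H|)$ by convexity. So each of the $N+1$ activations adds at most $2\nu(J)$.

The bounds on $\Gamma_N$ follow from $\operatorname{err}(H)^2\le2Q_J[H]$. ∎

**Proof of Theorem 3.2.** Write $Q=Q_J$ and $A=A_n$. We use a standard estimate for commutators with square roots (cf. Pedersen, 1993). For $t>0$,
$$[Q(t+Q)^{-1},A]=t(t+Q)^{-1}[Q,A](t+Q)^{-1}.$$
This operator has norm at most $D\varepsilon/t$. Its norm is also at most $B$, because $\|Q(t+Q)^{-1}-\frac12\|\le\frac12$. From $Q^{1/2}=\frac1\pi\int_0^\infty Q(t+Q)^{-1}t^{-1/2}\,dt$ we obtain
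$$\|[Q^{1/2},A]\|\le\frac1\pi\int_0^\infty\min\{B,D\varepsilon/t\}\,t^{-1/2}\,dt=\frac4\pi\sqrt{BD\varepsilon}.$$
Together with (1), this yields
$$Q[\rho_n(A_nH)]^{1/2}\le BL\,Q[H]^{1/2}+\tfrac4\pi L\sqrt{BD\varepsilon}\,\|H\|.$$
The input of layer $n$ has norm at most $(BL)^{n-1}\|F\|$, and the claim follows by induction. ∎

## C Proof of Theorem 4.2

A certificate gives $\operatorname{err}(\Phi(F))\le\Delta_0[F]$ by iterating its defining inequalities. By (1), every sequence that is feasible in (3) is a certificate. It remains to construct nearly optimal certificates.

**Gram Operators:** For a signal $H$, let $P(H)=\sum_u u\langle u,\cdot\rangle$, where $u$ runs over the real and imaginary parts of all channels. Then $\Delta[H]=\operatorname{tr}\Delta P(H)$ and $P(H\oplus H')=P(H)+P(H')$. Every positive semi-definite form arises as some $P(H)$.

Let $\mathscr C$ be the cone of Laplacians if $\mathscr N=\mathrm{Lip}$, and the cone of positive semi-definite forms otherwise. It is closed and convex. For forms $Y,Y'$, write $Y\le_{\mathscr C}Y'$ if $\operatorname{tr}\Delta Y\le\operatorname{tr}\Delta Y'$ for all $\Delta\in\mathscr C$. Note that $Y\preceq Y'$ implies $Y\le_{\mathscr C}Y'$.

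Let $e_n(H)$ be the supremum of $\operatorname{err}(\Phi(H))$ over networks of depth $n$.

**Lemma C.1.** If $P(H')\le_{\mathscr C}P(H)$, then $e_n(H')\le e_n(H)$.

*Proof.* First let $\mathscr C$ be the positive semi-definite cone. Testing with forms of rank one gives $|\sum_xc_xH'(x)|\le|\sum_xc_xH(x)|$ for all real $c$. So $H'=W(H)$ for a real-linear contraction $W$, which can be absorbed into $\rho_0$.

Now let $\mathscr C$ be the cone of Laplacians. Testing with the forms $|H(x)-H(y)|^2$ and $|H(x)|^2$ shows that the assignment $0\mapsto0$, $H(x)\mapsto H'(x)$ is well defined and $1$-Lipschitz. Kirszbraun's theorem states that a $1$-Lipschitz map from a subset of one Euclidean space into another has a $1$-Lipschitz extension to the whole space. Hence $H'=\rho(H)$ with $\rho\in\mathrm{Lip}$, and again $\rho$ can be absorbed into $\rho_0$. ∎

We may therefore regard $e_n$ as a function of $P=P(H)$. Rescaling the activations, and running two networks in parallel, shows
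$$e_n(tP)=te_n(P)\quad(t>0),\qquad e_n(P+P')\ge e_n(P)+e_n(P').$$
Moreover $|\operatorname{err}(Y)-\operatorname{err}(Y')|\le\|Y-Y'\|\,\|Y+Y'\|$ for signals $Y,Y'$. Comparing the inputs $H\oplus H'$ and $H\oplus0$ thus gives
$$e_n(H\oplus H')\le e_n(H)+\|H'\|\,(2\|H\|+\|H'\|).\tag{6}$$

**Lemma C.2.** Let $\mathscr W$ be a convex cone of pairs $(P,c)$ with $P\succeq0$ and $e_n(P)\le c$. Suppose it contains a pair with $P\succ0$. Then there is $\Delta\in\mathscr C$ such that $e_n(H)\le\Delta[H]$ for all $H$, and $\operatorname{tr}\Delta P\le c$ for all $(P,c)\in\mathscr W$.

*Proof.* For a form $Y$, define
$$p(Y)=\inf\{c-e_n(P'):\ (P,c)\in\mathscr W,\ P'\succeq0,\ Y+P'\le_{\mathscr C}P\}.$$
The set is non-empty, as one sees by scaling a pair with $P\succ0$. For $Y=0$, all its elements are non-negative by Lemma C.1.

Adding admissible triples for $Y$ and $Y'$ gives an admissible triple for $Y+Y'$, whose value is at most the sum of the two values. Taking $Y'=-Y$ shows that $p$ is finite. Thus $p$ is sublinear. By the Hahn–Banach theorem there is a form $\Delta$ with $\operatorname{tr}\Delta Y\le p(Y)$ for all $Y$.

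Choosing $Y=P$ and $P'=0$ gives $\operatorname{tr}\Delta P\le c$ on $\mathscr W$. Choosing $Y=-P'$ and scaling $(P,c)$ to zero gives $\operatorname{tr}\Delta P'\ge e_n(P')$. In the same way $p(Y)\le0$ whenever $Y\le_{\mathscr C}0$. Hence $\Delta\in\mathscr C$ by the bipolar theorem. ∎

**Construction of the Certificate:** Fix $\theta>0$ and put $\gamma_\theta=\sup_{F\in\mathscr F}e_N(P(F)+\theta I)$. By (6), $\gamma_\theta\to\Gamma_N$ as $\theta\to0$.

Since $\mathscr F$ is closed under mixtures, the positive multiples of the pairs $(P(F)+\theta I,\gamma_\theta)$ form a convex cone. Lemma C.2 yields $\Delta_0\in\mathscr C$ with $e_N\le\Delta_0[\cdot]$ and $\Delta_0[F]\le\gamma_\theta$ for all $F\in\mathscr F$.

Suppose that $\Delta_{n-1}$ has been found, with $e_{N-n+1}\le\Delta_{n-1}[\cdot]$. Consider the pairs
$$\big(P(\Lambda(H)),\ \Delta_{n-1}[H]\big),\qquad\Lambda\text{ a layer},\ H\text{ a signal}.$$
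They form a convex cone, because layers are closed under direct sums and rescaling. The identity layer supplies a pair with $P\succ0$. Furthermore,
$$e_{N-n}(\Lambda(H))\le e_{N-n+1}(H)\le\Delta_{n-1}[H].$$
Lemma C.2 yields $\Delta_n\in\mathscr C$ with $e_{N-n}\le\Delta_n[\cdot]$ and $\Delta_n[\Lambda(H)]\le\Delta_{n-1}[H]$.

At $n=N$, the bound $e_0\le\Delta_N[\cdot]$ is the terminal condition of Definition 4.1. For $\mathscr N=\mathrm{Lip}$, the choice $\rho=\mathrm{id}$ shows that the certificate is feasible in (3). Letting $\theta\to0$ completes the proof. ∎

## D Proofs of Theorems 5.1 and 5.5

**Proof of Theorem 5.1.** The set of identification operators is compact, and all conclusions are closed conditions. So it suffices to prove the theorem with $\Gamma_N$ replaced by an arbitrary $\gamma>\Gamma_N$.

Take a certificate with $\Delta_0[F]\le\gamma$ on $\mathscr F$. The identity is a layer, so $\Delta_0\succeq\dots\succeq\Delta_N\succeq\pm S$. Put $N'=N-m$ and
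$$E_n=I-(I+\Delta_n)^{-1},\qquad E=\frac1{N'}\sum_{n=m+1}^NE_n,\qquad\mathbf J=SES-E.$$
The form $\mathbf J$ has zero diagonal blocks. Since $0\preceq E\preceq I$, we have $\|\mathbf J\|\le1$. So $\mathbf J$ defines an identification operator $J$, and the lower left block of $E$ is $-J/2$.

(a) We have $E_n\preceq\Delta_n$. By (5), we also have $S(I-E_n)S\preceq S\Delta_n^{-1}S\preceq\Delta_n$. Therefore
$$Q_J=E+S(I-E)S\preceq2\Delta_{m+1}.$$
A network of depth at most $m$ is a composition of $m+1$ layers. Hence $\Delta_{m+1}[\Phi(F)]\le\Delta_0[F]\le\gamma$.

(b) Completing the square gives $E_n[H]=\min_{H'}\big(\Delta_n[H']+\|H-H'\|^2\big)$. Every layer $\Lambda$ is $1$-Lipschitz, so for all $H'$,
$$E_n[\Lambda(H)]\le\Delta_n[\Lambda(H')]+\|\Lambda(H)-\Lambda(H')\|^2\le\Delta_{n-1}[H']+\|H-H'\|^2.$$
Thus $E_n[\Lambda(H)]\le E_{n-1}[H]$. Averaging over $n$ and using $E_m-E_N\preceq I$, we get
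$$E[\Lambda(H)]\le E[H]+\|H\|^2/N'\qquad\text{for all layers }\Lambda\text{ and signals }H.\tag{7}$$
Applying (7) to $U$ and to $U^*$ gives $\|U^*EU-E\|\le1/N'$. Since $U$ commutes with $S$, we obtain $\kappa(J)\le2/N'$. Now (4) proves (b).

For first-order filters, (7) gives
$$\pm it[E,Z_j]\preceq t^2E+(1+t^2)I/N'\preceq3t^2I.$$
Hence $\|[\mathbf J,Z_j]\|\le6t$ and $\varepsilon(J)\le12t$.

(c) Let $u,v\ge0$ be unit vectors on $G$ and $\widetilde G$ respectively. Applying (7) to $|\cdot|$ and $H=(u,-v)$ gives $-2\langle v,Ju\rangle\le2/N'$.

Applying (7) to ReLU and $H=(u,-tv)$ gives $-t\langle v,Ju\rangle\le t^2+(1+t^2)/N'$. With $t=N'^{-1/2}$, this yields $-\langle v,Ju\rangle\le3t$. ∎

**Proof of Theorem 5.5.** Let $n=2N+2$ and $G=\widetilde G=\mathbb Z_n$, with unit weights. Let $V\delta_x=\delta_{x+1}$. Let $\widetilde V$ agree with $V$, except that $\widetilde V\delta_N=-\delta_{N+1}$. Then $V^n=I$ and $\widetilde V^n=-I$.

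Choose $\vartheta$ so that $1$ is not an eigenvalue of $U=e^{i\vartheta}(V\oplus\widetilde V)$. Define the self-adjoint operator $T\oplus\widetilde T=i(U+I)(U-I)^{-1}$, whose Cayley transform is $U$. Take the input $F=(\delta_0,\delta_0)/\sqrt2$.

By induction on $k\le N$, the signals after $k$ layers agree on the two graphs and are supported in $[-k,k]$. Thus $\Gamma_N=0$. On the other hand, (4) gives
$$2\|J\|=\|[\mathbf J,U^n]\|\le n\kappa(J)=2n\varepsilon(J).$$
Hence $s(J)\ge1-\|J\|\ge1-n\varepsilon(J)$. ∎

## E Proofs of Lemma 5.2 and Theorem 5.3

**Proof of Lemma 5.2.** Write $\Delta=\begin{pmatrix}\Delta_{11}&-b^*\\-b&\Delta_{22}\end{pmatrix}$, where $b$ has non-negative entries. By (5), the diagonal blocks are positive definite. Their off-diagonal entries are non-positive, so $e^{-t\Delta_{jj}}$ and $\Delta_{jj}^{-1}$ have non-negative entries. The condition $\Delta1\ge0$ reads $\Delta_{11}1\ge b^*1$ and $\Delta_{22}1\ge b1$.

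*Step 1: construction of $J$.* We solve the Riccati equation
$$\Delta_{22}J+J\Delta_{11}=b+Jb^*J\tag{8}$$
by the standard monotone iteration (Barlow et al., 1980; Guo, 2001). Start from the zero operator $J^{(0)}$ and put
$$J^{(k+1)}=\int_0^\infty e^{-t\Delta_{22}}\big(b+J^{(k)}b^*J^{(k)}\big)e^{-t\Delta_{11}}\,dt.$$
Then $\Delta_{22}J^{(k+1)}+J^{(k+1)}\Delta_{11}=b+J^{(k)}b^*J^{(k)}$. The iterates are non-negative and increase entry-wise. If $J^{(k)}1\le1$, then
$$\Delta_{22}J^{(k+1)}1+J^{(k+1)}\Delta_{11}1\le b1+J^{(k)}b^*1\le\Delta_{22}1+J^{(k+1)}\Delta_{11}1.$$
So $\Delta_{22}(1-J^{(k+1)}1)\ge0$, and hence $J^{(k+1)}1\le1$. The same argument applies to the adjoints. The iterates therefore converge to a substochastic solution $J$ of (8).

In particular $\|J\|\le1$. If equality held, there would be real unit vectors with $Jh=u$ and $J^*u=h$. Pairing (8) with $u$ and $h$ would give $\Delta[(h,u)]=0$, contradicting $\Delta\succ0$. Thus $\|J\|<1$.

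*Step 2: a closed formula.* Put $M=(I-\mathbf J)(I+\mathbf J)^{-1}\succ0$. Equation (8) says that $(I+\mathbf J)\Delta(I+\mathbf J)$ is block-diagonal, so this operator commutes with $S$. Since $S\mathbf JS=-\mathbf J$, we find
$$(I+\mathbf J)\Delta(I+\mathbf J)=(I-\mathbf J)\,S\Delta S\,(I-\mathbf J).$$
Equivalently, $M^{-1}\Delta M^{-1}=S\Delta S$. Inverting both sides shows
$$M=\Delta\,\#\,(S\Delta^{-1}S),\qquad\mathbf J=2(I+M)^{-1}-I.$$

*Step 3: the estimates.* By (5) and monotonicity of the mean, $M\preceq\Delta$. Hence $Q_J=2M(I+M)^{-1}\preceq2\Delta$.

Now let $U$ be as in the lemma. It commutes with $S$, so conjugation by $U$ changes each argument of the mean by a factor of at most $q$. Therefore $q^{-1}M\preceq U^*MU\preceq qM$, and
$$(I+qM)^{-1}\preceq U^*(I+M)^{-1}U\preceq(I+q^{-1}M)^{-1}.$$
For each $\lambda>0$, the function $r\mapsto(1+e^r\lambda)^{-1}$ is $\frac14$-Lipschitz. Thus $\|U^*\mathbf JU-\mathbf J\|\le\frac12\log q$. ∎

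**Proof of Theorem 5.3.** By compactness we may again replace $\Gamma_N$ by any $\gamma>\Gamma_N$. Take Laplacians that are feasible in (3) and satisfy $\Delta_0[F]\le\gamma$ on $\mathscr F$. Define
$$\psi(t)=\frac{t+\tau}{1+\tau t}=\tau+\frac{1-\tau^2}{\tau}\Big(1-\frac1{1+\tau t}\Big),\qquad\Theta_n=\psi(\Delta_n).$$
The function $\psi$ is operator monotone on $[0,\infty)$. It satisfies $\tau\le\psi\le1/\tau$, $\psi(t)\le t+\tau$ and $\psi(1/t)=1/\psi(t)$. We need three consequences.

1. Each $\Theta_n$ is a Laplacian. Indeed, $(I+\tau\Delta_n)^{-1}$ has non-negative entries and maps $1$ to a vector bounded by $1$.
2. Each $\Theta_n\succeq\pm S$. This follows from (5), since $S\Theta_n^{-1}S=\psi(S\Delta_n^{-1}S)\preceq\Theta_n$.
3. For $U$ in the dictionary, $U^*\Theta_nU\preceq\Theta_{n-1}$. Also $U^*\Theta_mU\preceq\tau^{-1}I\preceq\tau^{-2}\Theta_N$.

Choose $q>1$ with $q^{N-m+1}=\tau^{-2}$. Let $\Theta=c\sum_{n=m}^Nq^{n-m}\Theta_n$, with $c$ chosen so that the weights sum to one. Then $\Theta$ is a Laplacian with $\Theta\succeq\pm S$. By the third consequence,
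$$U^*\Theta U\preceq c\Big(q^{N-m+1}\Theta_N+\sum_{n=m+1}^Nq^{n-m}\Theta_{n-1}\Big)=q\Theta.$$
The same holds for $U^*$, and so $q^{-1}\Theta\preceq U^*\Theta U\preceq q\Theta$.

Apply Lemma 5.2 to $\Theta$. By (4), the resulting substochastic $J$ satisfies
$$\varepsilon(J)\le2\kappa(J)\le\log q=\frac{2\log(1/\tau)}{N-m+1}.$$
Finally, $Q_J\preceq2\Theta\preceq2\Delta_m+2\tau I$. For a network of depth at most $m$, (1) and (3) give $\Delta_m[\Phi(F)]\le\Delta_0[F]\le\gamma$. Since $\|\Phi(F)\|\le1$, the theorem follows. ∎

## F Proofs of Theorems 5.6 and 5.7

**Proof of Theorem 5.6.** Apply Theorem 5.3 with $m=0$. This gives
$$Q_J[(Rf,J_0Rf)]\le4(\Gamma_N+\tau)\|f\|^2.$$
The first identity in (2), together with $(I-J^*J)^2\preceq I-J^*J$, bounds $\|(J-J_0)R\|$ and $\|(I-J^*J)R\|$. The second identity in (2), applied to the signals $(\widetilde J_0\widetilde Ru,\widetilde Ru)$, gives the other two bounds. ∎

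**Proof of Theorem 5.7.** Put $\eta=4\gamma$. Apply Theorem 5.3 with $m=N=1$ and let $\tau\to0$. By compactness there is a substochastic $J$ with
$$Q_J[(Af,\widetilde AJ_0f)]\le\eta\|f\|^2$$
for all $f$ and every element $A\oplus\widetilde A$ of the dictionary. By (2),
$$\|J-J_0\|\le\sqrt\eta,\qquad\|JA-\widetilde AJ_0\|\le\sqrt\eta,\qquad\|Jf\|^2\ge(1-\eta)\|f\|^2.$$
Hence $\kappa(J)\le2\sqrt\eta$, and (4) gives $\varepsilon(J)\le4\sqrt\eta$.

We now round $J$. For related results on positive operators, see Oikhberg & Tradacete (2017). Write $(Jf)(y)=\sum_xp_{yx}f(x)$. Testing with the indicator of $x$, and using $J^*1\le1$, we find
$$(1-\eta)\mu_x\le\sum_y\mu_yp_{yx}^2\le\sum_y\mu_yp_{yx}\le\mu_x.\tag{9}$$
The sets $C_x=\{y:p_{yx}>\frac12\}$ are disjoint, because $\sum_xp_{yx}\le1$.

The entries $z_{yx}$ of $J-J_c$ satisfy
$$|z_{yx}|=\min\{p_{yx},1-p_{yx}\}\le2p_{yx}(1-p_{yx}).$$
By (9), $\sum_y\mu_y|z_{yx}|\le2\eta\mu_x$. We also have $\sum_x|z_{yx}|\le1$. This is clear if $y$ lies in no cell, and for $y\in C_{x_0}$ the sum is at most $2(1-p_{yx_0})$. The Cauchy–Schwarz inequality now gives $\|J-J_c\|\le\sqrt{2\eta}$.

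Consequently,
$$\|J_c-J_0\|\le(1+\sqrt2)\sqrt\eta\le5\sqrt\gamma,\qquad\varepsilon(J_c)\le(4+2\sqrt2)\sqrt\eta\le14\sqrt\gamma.$$
Finally, $\mu(C_x)$ differs from $\sum_y\mu_yp_{yx}$ by at most $2\eta\mu_x$. With (9), this gives $|\mu(C_x)-\mu_x|\le3\eta\mu_x=12\gamma\mu_x$. ∎
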